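# The Negative Probability Problem in Low-Rank Sequence Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sequence models fitted to data may assign negative probability to some strings. Whether an efficient learner can avoid this is the learning version of the negative probability problem. We study it in the conditional-query model, where every rank-$S$ distribution on strings of length $T$ is known to be learnable in polynomial time by a nonlinear sampler.

Under the randomized Strong Exponential Time Hypothesis, we prove that no polynomial-time learner outputs a valid linear model, whatever dimension it is allowed. Under the randomized Exponential Time Hypothesis, a valid model of dimension polynomial in $S$ and $T$ cannot be learned to inverse-polynomial accuracy in time $2^{o(S+T)}$. Both proofs encode unsatisfiability as nonnegativity of a signed score, and give the learner the Markovization of that score.

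We then show that validity is the source of this cost. With no conditioning assumption, a signed linear model of dimension $S$ can be learned to $\ell_1$ error $\eta$ in time $T^{O(\log S)}\,\mathrm{poly}(S,|\Sigma|,1/\eta)$, where $\Sigma$ is the alphabet. Clipping and renormalizing its next-symbol scores gives an accurate sampler.

## 1 Introduction

Hidden Markov models, observable operator models and stochastic weighted automata all compute the probability of a string as a product of matrices. Linear algebra can estimate such a product, but the estimate may be negative on some strings. This is the *negative probability problem* (Zhao and Jaeger, 2010). Practitioners either clip the output or restrict attention to a family that is nonnegative by construction. The underlying question is whether an efficient learner can return an accurate linear model that is also a probability distribution.

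With passive samples, this question is masked by another obstacle, since low-rank distributions encode noisy parities (Mossel and Roch, 2005). Conditional queries remove that obstacle. Liu and Moitra (2024) learn every low-rank distribution from such queries in polynomial time. Their hypothesis is not linear: it solves a convex program after each generated symbol, because errors in the natural linear recursion can grow exponentially. Two questions remain. Can the hypothesis be linear? Can it be both linear and valid?

This paper answers the second question negatively, under standard complexity hypotheses, and answers the first positively in quasi-polynomial time. Our sampler uses the Markovization of Xu (2026), and our hard instances can be written in that paper's chart. There, a kernel is *anchored* by mixing it with a reference law, and the anchored kernels are exactly those satisfying a Doeblin minorization. *De-anchoring* is the affine inverse of this map. Outside its image it produces a signed score, which *Markovization* repairs by clipping and renormalizing.

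In these terms, our reduction from a constraint system reads:

$$
\text{violation law}\ \xrightarrow{\ \text{de-anchor}\ }\ \text{signed score}\ \xrightarrow{\ \text{Markovize}\ }\ \text{target }P\ \xrightarrow{\ \text{learn}\ }\ \text{valid }Q\ \xrightarrow{\ \text{subtract score}\ }\ \text{solution}.
$$

The score is negative exactly at the solutions. When the solution is unique, its Markovization has low rank and can be queried without knowing that solution. A valid learner must lift the one negative entry while adding little mass elsewhere. If its output is linear, the added mass is a low-rank function that helps locate the solution.

The contributions are the following.

- **No efficient valid learner.** Under randomized SETH, no learner returns a valid linear model in time $2^{o(S+T)}\mathrm{poly}(1/\eta)$. The output dimension is unrestricted (Theorem 4).
- **Exponential hardness of proper learning.** Under randomized ETH, a valid model of dimension $\mathrm{poly}(S,T)$ cannot be learned in time $2^{o(S+T)}$, even at inverse-polynomial accuracy (Theorem 5).
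- **Linear learning without conditioning.** A signed model of dimension $S$ is learnable within the time that both lower bounds exclude for valid models. Markovization turns it into a sampler whose only nonlinearity is at the readout (Theorem 8).

## 2 Related Work

**Spectral learning and negative probabilities.** Observable operator models are due to Jaeger (2000). Hsu et al. (2012) give $\ell_1$ guarantees for a signed spectral estimate under singular-value assumptions. Fanizza et al. (2023) extend such guarantees to finitely correlated states, again without positivity. Zhao and Poupart (2014) document negative outputs in practice. Families that are valid by construction include norm-observable operator models and hidden quantum Markov models (Zhao and Jaeger, 2010; Adhikary et al., 2020). Both are linear models of squared dimension, so our lower bounds apply to learners that output them.

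**Conditional queries.** Kakade et al. (2023) introduced this access model and gave a sample-based learner under a condition they call fidelity. Liu and Moitra (2024), the closest earlier work, removed the condition by using a nonlinear hypothesis. We borrow two devices from them: a stored table of estimated next-symbol laws, and the use of sampled histories as a barycentric spanner for most histories.

**Hardness of checking and of fitting.** Nonnegativity of a given operator model is undecidable (Wiewiora, 2007), and positivity of a finite matrix product operator is NP-hard to decide (Kliesch et al., 2014). These results do not constrain a learner, which need not check anything and may choose any nearby model. Hardness of nonnegative matrix factorization (Vavasis, 2009) concerns nonnegative parameters and a prescribed dimension. Here the parameters may be signed, the dimension is free, and a valid rank-$S$ answer is promised to exist.

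**Tools.** Shifted violation counts are standard slack functions in extension complexity (Chan et al., 2016). Finding a large entry through signed block sums and fast matrix multiplication follows G. Valiant (2015). Our second reduction uses sensitivities (Langberg and Schulman, 2010) and the decoder of Goldreich and Levin (1989). The learner uses maximum-volume pivoting (Goreinov and Tyrtyshnikov, 2001). Analyzing tensor-train interpolation along a balanced tree is due to Savostyanov (2014), whose entrywise bound involves a condition number.

**Summary of positioning.** To our knowledge, these are the first lower bounds for learning valid linear models of unrestricted dimension from conditional queries. We also know no earlier subexponential-time learner from these queries that returns a dimension-$S$ linear model for every rank-$S$ target.

## 3 Setup

### 3.1 Low-rank distributions and linear models

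Let $P$ be a distribution on $\Sigma^T$, and let $k=|\Sigma|$. For a history $h\in\Sigma^t$ with $P(h)>0$, write $p_h=P(\cdot\mid h)\in\mathbb R^{\Sigma^{T-t}}$. The distribution has *rank at most $S$* if, for each $t$, these vectors span a space of dimension at most $S$. We take $S\ge2$. A *conditional query* at $h$ returns a sample from $p_h$.

**Definition 1 (Linear model).** A linear model is a function
$$F(x)=A_{1,x_1}A_{2,x_2}\cdots A_{T,x_T},\qquad A_{t,a}\in\mathbb Q^{r_{t-1}\times r_t},\quad r_0=r_T=1.$$
Its dimension is $\max_t r_t$. It is *valid* if $F\ge0$ and $\sum_xF(x)=1$.

**Definition 2 (Learners).** A *linear learner* receives $k,S,T,\eta$ and conditional-query access to a distribution $P$ of rank at most $S$. With probability at least $2/3$, it outputs a linear model $F$ with $\|F-P\|_1\le\eta$. It is a *valid learner* if $F$ is also valid on that event.

### 3.2 Complexity hypotheses

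We use the bounded-error randomized versions of the hypotheses of Impagliazzo and Paturi (2001).

- **ETH.** For some $s>0$, 3-SAT on $n$ variables has no $O(2^{sn})$-time algorithm.
- **SETH.** For every $s<1$ there is a $\kappa$ such that $\kappa$-SAT has no $O(2^{sn})$-time algorithm.

## 4 The Doeblin Chart of a Constraint System

Consider $M$ constraints on $x\in\{0,1\}^n$, with $n\ge2$. Each is either a clause or a disjunction of at most three affine equations over $\mathbb F_2$. Let $v(x)$ count the violated constraints, and suppose there is at most one solution. With $u$ the uniform law, set
$$a=\frac{v}{\sum_xv(x)},\qquad \varepsilon=\frac{2^{n-1}}{\sum_xv(x)},\qquad f=2v-1 .$$
The minorization $a\ge\varepsilon u$ holds exactly when the system is unsatisfiable. The de-anchored score is
$$\frac{a-\varepsilon u}{1-\varepsilon}=\frac{f}{\sum_xf(x)} .$$
Our target is the Markovization of this score. Write $f_+=\max(f,0)$.

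**Proposition 3 (Markovized score).** Suppose the system has exactly one solution $x^*$. Put
$$S=8M+2,\qquad Z=1+\sum_xf(x),\qquad P=f_+/Z .$$

(i) $P$ has rank at most $S$. The function $f/Z$ is a linear model of dimension at most $S$, computable in polynomial time. It is negative only at $x^*$, and $\|f/Z-P\|_1\le2^{1-n}$.

(ii) A conditional query to $P$ can be answered in expected time $\mathrm{poly}(n,M)$ without knowledge of $x^*$.

(iii) Suppose $Q\ge0$ and $\|Q-P\|_1\le\eta$, where $\eta\ge2^{-n}$. Then $W=ZQ-f$ satisfies
$$W(x^*)\ge1,\qquad \mathbb E_u|W|\le S\eta. \tag{1}$$

The proof is in Appendix A.1. If $Q$ may be nonlinear, the choice $Q=P$ is available and (1) yields no algorithm. When $Q$ is linear, $W$ has low rank across every cut, and this can be exploited.

## 5 The Cost of Validity

**Theorem 4 (No efficient valid learner).** Assume randomized SETH. For every constant $C$, there is no valid learner over the binary alphabet with running time $2^{o(S+T)}\eta^{-C}$. In particular, there is no valid learner with running time $\mathrm{poly}(S,T,1/\eta)$.

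The proof is in Appendix A.3. It uses one balanced cut of $W$ to search for $x^*$ exponentially faster than brute force. When the output dimension does not grow with $1/\eta$, a weaker hypothesis suffices, and the accuracy can be inverse polynomial.

**Theorem 5 (Exponential hardness of proper learning).** Assume randomized ETH. For every $D\ge1$ there is an $E$ with the following property. At accuracy $\eta=(ST)^{-E}$, no valid learner over the binary alphabet with output dimension at most $(ST)^D$ runs in time $2^{o(S+T)}$.

The proof is in Appendix A.4. It cuts $W$ into many blocks and shows that one block leaks information about the parities of $x^*$.

**Remark 6 (Repair is already hard).** The reductions know $f/Z$. Both theorems therefore hold even if the learner is also given a signed model of dimension $S$ that is negative on one string and lies within $2^{1-T}$ of the target.

## 6 Linear Learning and Markovization

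### 6.1 Markovization of a linear model

For a linear model $F$, let $F(h)=\sum_yF(hy)$. Define a distribution $\mathfrak MF$ through its next-symbol laws
$$(\mathfrak MF)(a\mid h)=\frac{F(ha)_+}{\sum_bF(hb)_+},$$
using the uniform law when the denominator vanishes. This is the operator of Xu (2026), applied at every history.

The sampler keeps the linear state $A_{1,x_1}\cdots A_{t,x_t}$. For dimension $S$, after precomputing the suffix sums, it uses $O(S^2+kS)$ arithmetic operations per symbol.

**Proposition 7 (Sequential Markovization).** For every linear model $F$ and distribution $P$,
$$\mathrm{TV}(P,\mathfrak MF)\le T\|F-P\|_1 .$$

The proof is in Appendix A.5.

### 6.2 Learning without a condition number

**Theorem 8 (Linear learning).** There is an algorithm using $T^{O(\log S)}\,\mathrm{poly}(S,k,1/\eta)$ time and conditional queries with the following guarantee. For every $P$ of rank at most $S$, with probability at least $2/3$, it outputs a linear model $F$ of dimension at most $S$ such that
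$$\|F-P\|_1\le\eta/T,\qquad \mathrm{TV}(P,\mathfrak MF)\le\eta .$$

The running time is polynomial for fixed $S$. It lies within the time excluded for valid learners by both Theorem 4 and Theorem 5.

The algorithm works with a surrogate $\widetilde P$ whose conditionals $q_h=\widetilde P(\cdot\mid h)$ can be evaluated and sampled exactly. Call a history *positive* if $\widetilde P(h)>0$. The following step reduces the state space at one cut.

**Lemma 9 (Pivot step).** Let $0<\gamma<1/2$ and $0<\beta<1$. Put $N=\lceil8S/(\beta\gamma)\rceil$, and let $0<\xi\le\gamma^2/(10N^2)$. Suppose $\widetilde P\ll P$ and $\|q_h-p_h\|_1\le\xi$ for all positive $h$. Let $\nu$ be a samplable law on positive histories of length $t<T$.

Using $\mathrm{poly}(N,T,1/\xi)$ time and oracle calls, with probability at least $1-\beta$, one can find:

- positive histories $g_1,\dots,g_r$ of length $t$, called *pivots*, with $1\le r\le S$;
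- efficiently computable tests $\sigma_1,\dots,\sigma_r:\Sigma^{T-t}\to\{\pm1\}$;
- an invertible rational $r\times r$ matrix $B$.

For $\phi\in\mathbb R^{\Sigma^{T-t}}$, the maps
$$\Lambda\phi=(\langle\phi,\sigma_1\rangle,\dots,\langle\phi,\sigma_r\rangle)B^{-1},\qquad \Pi\phi=\sum_i(\Lambda\phi)_i\,q_{g_i}$$
have the following properties.

(a) The entries of $B^{-1}$ are at most $2/\gamma$ in absolute value. Hence $\|\Lambda\phi\|_1\le2S^2\|\phi\|_1/\gamma$.

(b) $\|\Pi\phi\|_1\le3S\|\phi\|_1$.

(c) $\mathbb E_{h\sim\nu}\|\Lambda q_h\|_1\le4S^2$.

(d) $\mathbb E_{h\sim\nu}\|q_h-\Pi q_h\|_1\le5S\gamma$.

(e) Every $\rho\in\mathbb R^r$ equals $\Lambda\phi$ for some $\phi$ with $\|\phi\|_1\le2\|\rho\|_1$.

The proof is in Appendix A.6. Applying this step from left to right could multiply the error by $\mathrm{poly}(S)$ at every symbol. We instead process the cuts in dyadic order, with finer thresholds at finer scales.

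Pad with a fixed symbol so that $T=2^L$, and set
$$e_\ell=\frac{\eta}{2T}\,(14S^3)^{\ell-L},\qquad 0\le\ell\le L .$$
Write $\phi|_z=\phi(z\,\cdot)$ for the restriction of $\phi$ to strings beginning with $z$.

**Algorithm 1 (Dyadic restarts and Markovization).**

1. *Tabulate.* Define $\widetilde P$ by estimating each next-symbol law when it is first needed and storing the estimate.
2. *Restart and pivot.* The only pivot at cut $0$ is the empty history. Starting from $(0,T)$, process a dyadic interval $(s,t)$ of length $2^\ell\ge2$ as follows. Let $m$ be its midpoint. Let $\nu_m$ choose a uniformly random pivot at $s$ and extend it under $\widetilde P$ to length $m$. Apply Lemma 9 with $\nu_m$, $\gamma=e_{\ell-1}$ and $\beta=1/(10T)$, obtaining $\Lambda_m$ and $\Pi_m$. Recurse on both halves.
3. *Estimate.* For each pivot $g$ at cut $t-1$, estimate row $g$ of $A_{t,a}$ as $\Lambda_t(q_g|_a)$. Here $\Lambda_T$ is the identity on $\mathbb R$.
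4. *Markovize.* Return $F$ and $\mathfrak MF$.

The proof of Theorem 8 is in Appendix A.7.

## 7 A Diagnostic Example

Take the constraints $x_1=\dots=x_n=0$. Then $f(x)=2|x|-1$, where $|x|$ is the Hamming weight, and $Z=(n-1)2^n+1$. The signed model $f/Z$ is wrong only at the zero string.

Putting the anchor back gives $(f+1)/Z$, which is nonnegative and lies within about $1/(n-1)$ of $P$. This repair works for any constraint system and reveals nothing about its solution. A much more accurate repair must concentrate the added mass on a small set containing $x^*$. In this example that set is evident. Theorems 4 and 5 show that, in general, describing it by a linear model is computationally hard.

## 8 Conclusion, Limitations, and Outlook

Conditional queries make low-rank distributions efficiently learnable, but under SETH they do not make valid linear models efficiently learnable. Some nonlinearity is needed. With quasi-polynomial training time, clipping at the readout is enough.

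The lower bounds rest on complexity hypotheses. Their targets have low rank but are not known to be small hidden Markov models, so the problem for that subclass remains open. Theorem 4 does not exclude a quasi-polynomial-time valid learner of large dimension. Finally, Algorithm 1 is slower than the nonlinear learner of Liu and Moitra (2024) when both $S$ and $T$ grow. We do not know whether its factor $T^{O(\log S)}$ can be made polynomial.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

*Part (i).* Call $\prod_t\psi_t(x_t)$ a product function. The violation indicator of a clause is a product function. That of a disjunction of at most three affine equations is a combination of at most eight parity characters, each of which is a product function.

Hence $f$ is an explicit sum of at most $8M+1$ product functions. This gives a linear model with diagonal inner matrices and a polynomial-time formula for $Z$.

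Since $f_+=f+\mathbf 1_{\{x^*\}}$, we have $Z=\sum_xf_+(x)$, and $P$ has rank at most $S$. Also $2^n-1\le Z\le2M2^n$, and $\|f/Z-P\|_1=1/Z$.

*Part (ii).* Draw a uniform completion $x$ of the queried prefix, and accept it with probability $f_+(x)/(2M)$. A proper prefix has at least two completions, and $f_+\ge1$ except at $x^*$. Each trial therefore succeeds with probability at least $1/(4M)$.

*Part (iii).* We have $W(x^*)=ZQ(x^*)+1\ge1$. Moreover $W=Z(Q-P)+\mathbf 1_{\{x^*\}}$, so
$$\|W\|_1\le2M2^n\eta+1\le S\eta2^n.\qquad\blacksquare$$

### A.2 Standard results and a common reduction

We use four published results.

- **Sparsification** (Impagliazzo et al., 2001). Fix $\kappa$ and $c>0$. In time $2^{cn}\mathrm{poly}(n)$, a $\kappa$-CNF can be written as a disjunction of at most $2^{cn}$ $\kappa$-CNFs on the same variables, each with $O(n)$ clauses.
- **Isolation** (L. Valiant and Vazirani, 1986). One can add at most $n+1$ random affine equations to a satisfiable formula so that exactly one solution remains with probability $\Omega(1/n)$.
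- **Rectangular multiplication** (Coppersmith, 1982). Fix $c>0$. Integer matrices of sizes $m\times m^{0.17}$ and $m^{0.17}\times m$, with entries of $\mathrm{polylog}(m)$ bits, can be multiplied in time $O(m^{2+c})$.
- **List decoding** (Goldreich and Levin, 1989). Suppose a randomized procedure predicts $\langle w,y\rangle$, for uniform $w\in\mathbb F_2^n$, with probability at least $1/2+\rho$. Then $\mathrm{poly}(n/\rho)$ time and calls produce a list containing $y$ with probability at least $1/2$.

By the first two results, it suffices to find the solution of a uniquely satisfiable system with $M=O(n)$ constraints. The overhead is $2^{cn}\mathrm{poly}(n)$ for any chosen $c>0$. For such a system $S+T=O(n)$.

We accept only verified solutions and put a time limit on every run. Systems with no solution or several solutions therefore cause no false acceptance. By Markov's inequality, limiting the total rejection-sampling time costs a polynomial factor and leaves the learner's success probability at least $1/2$. Adding variables fixed to zero makes $n$ divisible by any desired constant.

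### A.3 Proof of Theorem 4

Suppose such a learner exists, with $C\ge1$. Choose a small $\delta>0$ depending only on $C$, and put $\eta=2^{-\lceil\delta n\rceil}$.

Run the learner on the target of Proposition 3. For large $n$, its running time, and hence the description length of its output $Q$, is at most $2^{2C\delta n}$. Assume it succeeds, so that (1) holds.

*A short factorization.* Split $x=(y,z)$ into halves and put $m=2^{n/2}$. As an $m\times m$ matrix, $W=UV$ with inner dimension $R\le2^{3C\delta n}$.

Compute $U$ and $V$ exactly. Apply rational Gram–Schmidt to the columns of $U$, discard zero columns, and rescale so that the remaining columns have Euclidean norms in $[1,2]$. Adjust $V$ to preserve the product. This takes time $2^{n/2+O(C\delta n)}$, which is at most $2^{0.6n}$ for small $\delta$.

The entries of $U$ are now at most $2$ in absolute value. By orthogonality,
$$|V_{jz}|\le\|W(\cdot,z)\|_2\le\|W\|_1\le S2^n .$$
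Round both factors to multiples of $2^{-5n}$. Their entries then have $O(n)$ bits, and each entry of the product changes by at most $2^{-2n}$.

*Block sums.* Partition the rows and the columns into groups of size $b=2^{\lceil\delta n/4\rceil}$. Draw independent uniform signs $\alpha_y$ and $\alpha'_z$. For groups $I$ and $J$, define
$$\overline W(I,J)=\sum_{y\in I,\,z\in J}\alpha_y\alpha'_zW(y,z).$$

Summing signed rows of $U$ and signed columns of $V$ expresses $\overline W$ as a product of matrices of sizes $(m/b)\times R$ and $R\times(m/b)$. For small $\delta$ we have $R\le(m/b)^{0.17}$. Using the rounded factors, we obtain all block sums to within $1/4$ in time
$$O\big((m/b)^{2+\delta/10}\big)\le2^{(1-0.45\delta)n+o(n)} .$$

Flag a block if its computed sum has absolute value at least $3/4$. Every flagged block has $\sum|W|\ge1/2$, so at most $2S\eta2^n$ blocks are flagged. Testing every assignment in them takes time
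$$2S\eta2^nb^2\,\mathrm{poly}(n)=2^{(1-\delta/2)n+o(n)} .$$

*The solution is found.* Write $x^*=(y^*,z^*)$, and fix all signs except $\alpha_{y^*}$ and $\alpha'_{z^*}$. For the block containing $x^*$, the average of $\alpha_{y^*}\alpha'_{z^*}\overline W(I,J)$ over the four remaining choices is $W(x^*)\ge1$. At least one choice therefore gives $|\overline W(I,J)|\ge1$. This block is flagged with probability at least $1/4$.

We thus find $x^*$ with probability at least $1/8$ in time $O(2^{(1-0.44\delta)n})$. Sparsifying with $c=\delta/5$ solves $\kappa$-SAT in time $O(2^{(1-\delta/5)n})$. Since $\delta$ does not depend on $\kappa$, this contradicts SETH. $\blacksquare$

### A.4 Proof of Theorem 5

For a linear space $\mathcal F$ of real functions on $\{0,1\}^b$ containing the constants, define
$$s_{\mathcal F}(z)=\max\{|\phi(z)|:\phi\in\mathcal F,\ \mathbb E|\phi|\le1\},$$
where expectations are uniform. Each value is the optimum of a linear program.

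**Lemma 10 (Sensitivities).**

(i) $\mathbb E\,s_{\mathcal F}\le\dim\mathcal F$.

(ii) Let $W$ be a function of $K$ blocks. Suppose that, for each $j$, fixing all blocks except the $j$th gives a function in $\mathcal F_j$. Then
$$|W(z_1,\dots,z_K)|\le\mathbb E|W|\,\prod_js_{\mathcal F_j}(z_j).$$

*Proof.* For (i), choose a basis $(\phi_i)$ in the unit ball of the norm $\mathbb E|\cdot|$ with maximal absolute determinant. By Cramer's rule, every element of the ball has coefficients in $[-1,1]$. Hence $s_{\mathcal F}\le\sum_i|\phi_i|$, and we take expectations.

For (ii), apply $|\phi(z)|\le s_{\mathcal F_j}(z)\,\mathbb E|\phi|$ to one block at a time. $\blacksquare$

Fix a large constant $K$. Put $b=n/K$ and $E=(2D+1)K+1$, and suppose a learner as in the theorem exists. Let $y^*$ be the unique solution of a system of 3-clauses and affine equations.

*Guessing one block.* For an invertible matrix $G$ over $\mathbb F_2$, substitute $y=Gx$. The new system has the form allowed in Section 4, with solution $x^*=G^{-1}y^*$. Run the learner on its target, and split $x$ into $K$ consecutive blocks of length $b$.

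Let $\mathcal F_j$ be spanned by the following functions of block $j$:

- the entries of the product of the matrices of $Q$ over that block;
- the block-$j$ factors of the product functions in $f$;
- the constant function.

Then $\dim\mathcal F_j\le(ST)^{2D}+S\le2(ST)^{2D}$, and Lemma 10(ii) applies to $W$. Let $\mu_j$ be the law proportional to $s_{\mathcal F_j}$. It is computable in time $2^{O(b)+o(n)}$, with an absolute constant in $O(b)$.

If the learner succeeds, then (1) and Lemma 10(ii) give a block $j$ with
$$s_{\mathcal F_j}(x_j^*)\ge(S\eta)^{-1/K}\ge(ST)^{2D+1}.$$
By Lemma 10(i), for large $n$,
$$\mu_j(x_j^*)\ge\frac{ST}{2}\,2^{-b}\ge4K2^{-b}.$$

Choose $j$ uniformly and draw $z\sim\mu_j$, taking $z=0$ if the run is aborted. For every $G$,
$$\pi:=\Pr[z=x^*_j]\ge\tfrac12\cdot\tfrac1K\cdot4K2^{-b}=2^{1-b}. \tag{2}$$

*Predicting a parity.* On input $w=0$, output $0$. On input $w\ne0$, choose $j$ uniformly and choose a uniform nonzero $c\in\mathbb F_2^b$. Let $\tilde c\in\mathbb F_2^n$ equal $c$ on block $j$ and zero elsewhere. Choose $G$ uniformly among invertible matrices with $G^{\mathsf T}w=\tilde c$. Generate $z$ as above, and output $\langle c,z\rangle$.

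The correct answer is
$$\langle w,y^*\rangle=\langle G^{\mathsf T}w,x^*\rangle=\langle c,x_j^*\rangle .$$
When $w$ is uniform and nonzero, $G$ is uniform conditionally on every $(j,c)$. Thus $c$ is independent of $(G,j,z)$. By (2),
$$\mathbb E(-1)^{\langle c,\,z-x_j^*\rangle}=\pi-\frac{1-\pi}{2^b-1}=\frac{2^b\pi-1}{2^b-1}\ge2^{-b}.$$

The predictor has advantage at least $2^{-b-1}$. List decoding finds $y^*$ in time $2^{O(n/K)+o(n)}$. Taking $K$ large and the sparsification constant small contradicts ETH. $\blacksquare$

### A.5 Proof of Proposition 7

We recall the row inequality of Xu (2026). Let $p$ be a probability vector, let $\phi$ be any vector, and put $c=\|\phi_+\|_1$. If $c>0$, then
$$\|\phi_+/c-p\|_1\le|1-c|+\|\phi_+-p\|_1\le2\|\phi-p\|_1 .$$
If $c=0$, then $\|\phi-p\|_1\ge1$, so the final bound holds for any fallback law.

Markovization is invariant under positive scaling, so we may apply this inequality to $\phi=(F(ha)/P(h))_a$. Coupling the two distributions until their first disagreement gives
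$$\mathrm{TV}(P,\mathfrak MF)\le\sum_{t=1}^T\sum_{h\in\Sigma^{t-1}}\sum_a|F(ha)-P(ha)|\le T\|F-P\|_1.\qquad\blacksquare$$

### A.6 Proof of Lemma 9

*Sampling.* Draw $h_1,\dots,h_N$ independently from $\nu$. Call $h$ *covered* if $p_h=\sum_ic_ip_{h_i}$ for some $c$ with $\|c\|_1\le S$.

Among any $N+1$ vectors in a space of dimension $S$, a maximum-volume basis of their span represents all the others with coefficients in $[-1,1]$. By exchangeability, the expected uncovered mass is at most $S/(N+1)$. With probability at least $1-\beta/2$, this mass is at most $\gamma/4$.

For $c\in\mathbb R^N$, put
$$\sigma_c(y)=\operatorname{sign}\sum_ic_iq_{h_i}(y),\qquad \operatorname{sign}0=1 .$$
These tests have VC dimension at most $N$, and
$$\Big\langle\sum_ic_iq_{h_i},\sigma_c\Big\rangle=\Big\|\sum_ic_iq_{h_i}\Big\|_1 .$$

Draw $\mathrm{poly}(N,1/\xi)$ samples from each $q_{h_i}$, and let $H(i,\sigma)$ be the empirical mean of $\sigma$. By uniform convergence, with probability at least $1-\beta/2$, we have $|H(i,\sigma_c)-\langle q_{h_i},\sigma_c\rangle|\le\xi$ for all $i$ and $c$. In particular,
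$$\Big\|\sum_ic_iq_{h_i}\Big\|_1\le\Big|\sum_ic_iH(i,\sigma_c)\Big|+\xi\|c\|_1. \tag{3}$$

*Local search.* Maintain rows $I=(i_1,\dots,i_r)$, tests $J=(\sigma_1,\dots,\sigma_r)$, and $B=H(I,J)$. Start from $r=0$, and put $\lambda_i=H(i,J)B^{-1}$. Apply any available move below until none remains.

1. If $|(B^{-1})_{jp}|>2/\gamma$, delete row $p$ and column $j$.
2. If $|(\lambda_i)_p|>2$, replace row $p$ by row $i$.
3. Let $c$ be row $j$ of $B^{-1}$, viewed as a vector supported on $I$. If $|\sum_lc_lH(l,\sigma_c)|>2$, replace test $j$ by $\sigma_c$.
4. Let $c$ have coefficient $1$ on row $i$, minus the coefficients $\lambda_i$ on $I$. If $|\sum_lc_lH(l,\sigma_c)|>2\gamma$, append row $i$ and test $\sigma_c$.

By the cofactor formula, Cramer's rule and the Schur complement formula, each move more than doubles $|\det B|/\gamma^r$. This quantity starts at $1$ and is at most $(N/\gamma)^N$, so there are polynomially many moves. The entries of $B$ are empirical frequencies with a common denominator, so all arithmetic has polynomial bit complexity.

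Move 4 is available when $r=0$, since $\gamma<1/2$. The search therefore ends with $r\ge1$. Set $g_p=h_{i_p}$.

*Dimension, (a) and (b).* Since move 1 is unavailable, the entries of $B^{-1}$ are at most $2/\gamma$ in absolute value. The matrix $B^\circ=(\langle p_{g_p},\sigma_j\rangle)_{p,j}$ has rank at most $S$ and differs from $B$ by at most $2\xi$ in each entry. Therefore
$$\|B^{-1}(B-B^\circ)\|_{\mathrm{op}}\le4N^2\xi/\gamma<1 .$$
So $B^\circ$ is invertible and $r\le S$. Part (a) follows.

Next, $\Pi\phi=\sum_j\langle\phi,\sigma_j\rangle w_j$, where $w_j=\sum_p(B^{-1})_{jp}q_{g_p}$. Since move 3 is unavailable, (3) gives $\|w_j\|_1\le2+2S\xi/\gamma\le3$. This proves (b).

*Parts (c) and (d).* For a sampled history,
$$\|\Lambda q_{h_i}-\lambda_i\|_1\le2S^2\xi/\gamma. \tag{4}$$
Since moves 2 and 4 are unavailable, (3) and (4) give
$$\|\Lambda q_{h_i}\|_1\le3S,\qquad \|q_{h_i}-\Pi q_{h_i}\|_1\le2\gamma+(1+2S)\xi+2S^2\xi/\gamma\le3\gamma .$$

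If $h$ is covered, then $q_h$ lies within $2S\xi$ of a combination of the $q_{h_i}$ whose coefficients have $\ell_1$ norm at most $S$. Using (a) and (b),
$$\|\Lambda q_h\|_1\le3S^2+4S^3\xi/\gamma\le\tfrac72S^2,\qquad \|q_h-\Pi q_h\|_1\le3S\gamma+8S^2\xi\le4S\gamma .$$
For an uncovered history, the two quantities are at most $2S^2/\gamma$ and $4S$. Such histories have mass at most $\gamma/4$. Taking expectations proves (c) and (d).

*Part (e).* Each $\lambda_{i_p}$ is the $p$th unit vector. By (4), the matrix with rows $\Lambda q_{g_p}$ differs from the identity by a matrix whose rows have $\ell_1$ norm at most $1/2$. A Neumann series gives $\rho=\sum_pd_p\Lambda q_{g_p}$ with $\|d\|_1\le2\|\rho\|_1$. Take $\phi=\sum_pd_pq_{g_p}$. $\blacksquare$

### A.7 Proof of Theorem 8

Padding preserves the rank bound. Summing over the padded symbols afterwards increases neither the dimension nor the $\ell_1$ error. So assume $T=2^L$.

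*The table.* Choose $\xi\le e_0$ to satisfy Lemma 9 for $\gamma=e_0$ and $\beta=1/(10T)$. It then satisfies the lemma at every threshold used.

Estimate each next-symbol law by empirical frequencies from $\mathrm{poly}(k,T,1/\xi)$ queries. For the analysis, regard the whole table as drawn in advance. A union bound over at most $Tk^T$ histories shows that, with probability at least $9/10$, every estimate has $\ell_1$ error at most $\xi/T$.

Empirical frequencies give $\widetilde P\ll P$. Summing the one-step errors gives $\|q_h-p_h\|_1\le\xi$ for every positive $h$. Evaluation of $q_h(y)$ stops at the first zero factor, so no null history is queried. Conditionally on this table, all pivot steps succeed with probability at least $9/10$.

*The matrices.* For a pivot $g$ at cut $t-1<T-1$, each $\langle q_g|_a,\sigma_j\rangle$ is the mean of a bounded function under $q_g$. Estimate all these means to within $e_0^2/(4kS^2)$, with total failure probability at most $1/10$. By (a),
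$$\sum_a\|A_{t,a}(g,\cdot)-\Lambda_t(q_g|_a)\|_1\le e_0/2 .$$
By (e), there are vectors $\phi_{t,g,a}$ such that
$$A_{t,a}(g,\cdot)=\Lambda_t\phi_{t,g,a},\qquad \sum_a\|\phi_{t,g,a}-q_g|_a\|_1\le e_0. \tag{5}$$
For $t=T$ the entries are computed exactly, so (5) also holds.

*Dyadic induction.* For a pivot $g$ at cut $s$ and a word $z=z_{s+1}\cdots z_t$, define
$$\Phi_{s,t}(g,z)=\sum_{g'}\big(A_{s+1,z_{s+1}}\cdots A_{t-1,z_{t-1}}\big)(g,g')\;\phi_{t,g',z_t},$$
where an empty product is the identity. We claim that, on every dyadic interval of length $2^\ell$,
$$\sum_z\|\Phi_{s,t}(g,z)-q_g|_z\|_1\le e_\ell. \tag{6}$$
The case $\ell=0$ is (5).

For $\ell\ge1$, let $m$ be the midpoint and put $e=e_{\ell-1}$. This is also the threshold used at $m$. For a word $y$ on the left half, set $c(y)=\Lambda_m\Phi_{s,m}(g,y)$. By (5), for a word $y'$ on the right half,
$$\Phi_{s,t}(g,yy')=\sum_{g'}c_{g'}(y)\,\Phi_{m,t}(g',y'),$$
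where $g'$ ranges over the pivots at $m$.

By induction, $\Phi_{s,m}(g,y)=q_g|_y+\Delta_y$ with $\sum_y\|\Delta_y\|_1\le e$. Also $q_g|_y=\widetilde P(y\mid g)\,q_{gy}$, and the restart law satisfies the minorization
$$\nu_m(gy)\ge\widetilde P(y\mid g)/S .$$

Parts (a) and (c), with $\gamma=e$, give
$$\sum_y\|c(y)\|_1\le4S^3+2S^2 .$$
Parts (b) and (d) give
$$\sum_y\Big\|\sum_{g'}c_{g'}(y)q_{g'}-q_g|_y\Big\|_1\le5S^2e+3Se .$$

Replacing $\Phi_{m,t}(g',y')$ by $q_{g'}|_{y'}$ costs at most $e$ per unit of coefficient mass, again by induction. The left side of (6) is therefore at most
$$(4S^3+2S^2)e+(5S^2+3S)e\le14S^3e=e_\ell .$$

*Conclusion.* On the interval $(0,T)$, inequality (6) reads $\|F-\widetilde P\|_1\le\eta/(2T)$. Adding $\|\widetilde P-P\|_1\le\xi\le\eta/(2T)$ gives $\|F-P\|_1\le\eta/T$. Proposition 7 gives the total-variation bound. The total failure probability is at most $3/10$.

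All costs are polynomial in $k$, $S$, $T$ and $1/e_0$. Since
$$1/e_0=2T^{1+\log_2(14S^3)}/\eta,$$
the stated running time follows. $\blacksquare$
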